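# Optimal Top-$k$ Identification Without a Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence top-$k$ identification from noisy pairwise comparisons and ask how much is gained by assuming a latent-utility model with a known link function. For large fields of items with bounded utilities and a fixed top-$k$ gap, the gain is zero to first order. We construct one algorithm that is $\delta$-correct under strong stochastic transitivity alone. For every smooth link simultaneously, it uses at most $(1-\delta+o(1))\Lambda\log(k/\delta)$ comparisons in expectation, where $\Lambda$ is the value of a fractional edge-cover program. A matching lower bound holds for algorithms that know the link, either at the instance itself or after changing $o(k)$ utilities. The result covers fixed $\delta$ with $k\to\infty$, and $\delta\to0$ at any rate with $k=o(n)$. For the Bradley–Terry model we solve the program in closed form. The solution is the pairing rule of a Swiss-system tournament: items should meet opponents of their own strength. When the range of utilities grows with $n$, the conclusion reverses, and knowing the link can save a factor of order $n/\log^2n$.

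## 1 Introduction

Suppose a competition receives thousands of entries, and judges who see two entries at a time must select the best $k$. The organizer can adopt a latent-utility model, in which $a$ beats $b$ with probability $f(\theta_a-\theta_b)$ for a known link $f$. Alternatively, the organizer can assume only strong stochastic transitivity (SST): a better entry does at least as well against every opponent. The first choice promises fewer comparisons, while the second remains valid when the link is wrong. How much does the safer choice cost, and who should be compared with whom?

Goldberger and Rudi (2026) give an optimal algorithm for the first choice, for Bradley–Terry and other exponential families, when the number of items $n$ is fixed and the error probability $\delta$ tends to zero. Their work leaves three matters open. Misspecification is examined only by simulation. The stopping threshold grows with $n$, and they identify its behavior at moderate $\delta$ as the main weakness of the method. Finally, the optimal allocation is known only as the solution of a saddle-point problem. We address all three for binary comparisons in large fields.

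**Contributions.** Our main result is an algorithm that takes only $(n,k,\delta)$ as input, is $\delta$-correct under SST, and attains the optimal leading constant of every smooth latent-utility model with bounded utilities and a fixed gap (Theorems 3.3 and 6.4). For Bradley–Terry, the optimal number of comparisons is

$$
(1-\delta+o(1))\,\log\frac k\delta\;\sum_{a=1}^n\frac{1}{2\log\cosh(\Delta_a/2)},
$$

where $\Delta_a$ is the distance from $a$ to the nearest item across the top-$k$ boundary. The lower bound holds at every instance when $\log k=o(\log(1/\delta))$, and otherwise at a neighboring instance. Attaining it requires pairing items of nearly equal strength (Theorem 4.2 and Corollary 4.3).

As $\delta\to0$, the fixed gap can be replaced by the condition that the top-$k$ items carry a vanishing share of the difficulty (Theorem 6.6). This gives a closed form for the constant of Goldberger and Rudi. Boundedness cannot be dropped. On their equally spaced instance, $O(\log n)\log(1/\delta)$ comparisons suffice asymptotically when the link is known, and $\Omega(n/\log n)\log(1/\delta)$ are necessary when it is not (Theorem 7.1).

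**Organization.** Section 2 discusses related work. Section 3 gives the model and the lower bound, and Section 4 analyzes the allocation problem. Sections 5 and 6 present the algorithm and its guarantees. Section 7 treats equally spaced utilities. The proofs are in the appendices.

## 2 Related Work

### 2.1 Top-$k$ Identification and Parametric Assumptions

The closest work is that of Goldberger and Rudi (2026), described above, and Heckel et al. (2019). The latter rank items by comparing them with random opponents. They prove that parametric models save at most logarithmic factors when win probabilities are bounded away from 0 and 1. In large fields with a fixed gap, we reduce this factor to $1+o(1)$.

Ren et al. (2020) give pivot-based algorithms under SST and a stochastic triangle inequality. These are optimal up to constants for approximate top-$k$ selection, and up to a logarithm for exact selection. Chen et al. (2018) and Saha and Gopalan (2020) obtain instance-dependent bounds in logit models, and Saad et al. (2026) study Condorcet winners. None of these determines the leading constant of our problem. For non-adaptive Bradley–Terry comparisons, Chen et al. (2022) find the sharp threshold for exact recovery.

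Swiss formats have mostly been assessed by simulation; see Csató and Sziklai (2026) for recent work. Glickman and Jensen (2005) derive pairings from Bayesian experimental design.

### 2.2 Pure Exploration and Exact Constants

Exact constants as $\delta\to0$ come from the change-of-measure bounds of Kaufmann et al. (2016) and Garivier and Kaufmann (2016). At moderate confidence, Simchowitz et al. (2017) and Chen et al. (2017) show that top-$k$ bandit problems incur an additional factor $\log k$. Our lower bound adapts their symmetry argument and keeps its constant. The recent resolutions of the gap-entropy conjecture (Aronow et al., 2026; Yao et al., 2026) characterize best-arm identification at moderate confidence up to constant factors.

For bits observed through a known symmetric channel, Gu et al. (2025) find the exact constant in the $n\log(k/\delta)$ threshold bound of Feige et al. (1994). In that problem every query is equally informative. Here the information depends on the opponent through an unknown matrix.

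Our algorithm borrows three ideas: separating search from verification (Karnin, 2016), halving schedules (Even-Dar et al., 2006), and asymmetric sequential checks (Gu et al., 2025). The new ingredients are a test that is valid under SST and credits each comparison to both participants, and a search that locates the boundary without losing a constant factor.

## 3 Model and Lower Bound

### 3.1 Comparison Models

Each comparison of $a,b\in[n]$ has an independent outcome, and $a$ wins with probability $p_{ab}=1-p_{ba}$. Set $p_{aa}=1/2$ and define the *score* $s_a=n^{-1}\sum_bp_{ab}$. The matrix $P$ is *SST* if its rows are totally ordered entrywise. Equivalently,

$$
s_a\ge s_{a'}\quad\Longrightarrow\quad p_{ab}\ge p_{a'b}\ \text{ for all }b .
$$

Let $\mathcal S$ be the class of SST matrices whose ordered scores satisfy $s_{(k)}>s_{(k+1)}$. Write $S^*$ for the top-$k$ set, and $u^*,v^*$ for items with scores $s_{(k)},s_{(k+1)}$. By reversing all outcomes if necessary, we assume $k\le n/2$.

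**Definition 3.1.** A matrix $P\in\mathcal S$ is *$c$-regular* if, for all $a,a',b$,

$$
p_{ab}\ge c,\qquad s_{(k)}-s_{(k+1)}\ge c,\qquad c\,|p_{ab}-p_{a'b}|\le|s_a-s_{a'}| .
$$

Regularity enters only the bound on the number of comparisons. The algorithm does not know $c$.

**Example 3.2 (Latent utilities).** A *link* is a continuously differentiable $f:\mathbb R\to(0,1)$ with $f'>0$ and $f(x)+f(-x)=1$. Examples are the Bradley–Terry link $\sigma(x)=1/(1+e^{-x})$ and Thurstone's Gaussian link. Let

$$
\Theta=\{\theta\in[-R,R]^n:\theta_{(k)}>\theta_{(k+1)}\},\qquad
\Theta_\Delta=\{\theta\in\Theta:\theta_{(k)}-\theta_{(k+1)}\ge\Delta\}.
$$

The *$f$-model* consists of the matrices $p_{ab}=f(\theta_a-\theta_b)$ with $\theta\in\Theta$, and is contained in $\mathcal S$. On $[-2R,2R]$, $f'$ lies between two positive constants. Hence every $\theta\in\Theta_\Delta$ gives a $c$-regular matrix with $c=c(f,R,\Delta)>0$.

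### 3.2 Fixed-Confidence Identification in Large Fields

A strategy selects pairs adaptively, possibly at random, stops after $\tau$ comparisons, and returns a set $\hat S$. For $\delta\in(0,1/2]$, it is *$\delta$-correct* on a class if $\tau<\infty$ almost surely and $\mathbb P(\hat S\ne S^*)\le\delta$ for every matrix in the class. Define

$$
L=\log\frac k\delta,\qquad \rho=\frac1L+\frac{k\log(1/\delta)}{nL}.
$$

The *large-field regime* is $\rho\to0$. It includes fixed $\delta$ with $k\to\infty$, up to $k=n/2$. It also includes $k=o(n)$ with $\delta\to0$ at any rate, and in particular best-item identification.

### 3.3 Information-Theoretic Lower Bound

Let $a^*=u^*$ for $a\notin S^*$ and $a^*=v^*$ for $a\in S^*$. With $\mathrm{kl}$ the Bernoulli divergence, put $K_{ab}=\mathrm{kl}(p_{ab},p_{a^*b})$. This is the information that one comparison with $b$ provides against the hypothesis that $a$ is a copy of $a^*$. Define

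$$
\Lambda=\min\Big\{\tfrac12\sum_{a,b}w_{ab}\ :\ w_{ab}=w_{ba}\ge0,\ \ \sum_bw_{ab}K_{ab}\ge1\ \text{ for all }a\Big\}.\tag{1}
$$

Diagonal weights are allowed, and represent comparisons with a near-copy of the item. In a latent-utility model we write $\Lambda(\theta)$, and $\Delta_a=|\theta_a-\theta_{a^*}|$. Let $\bar{\mathbb E}_\theta$ denote expectation when the items are labeled uniformly at random.

**Theorem 3.3.** Fix $f,R,\Delta$, and consider any strategy that is $\delta$-correct on the $f$-model.

(a) Suppose $\theta\in\Theta$ has at least $m$ utilities equal to $\theta_{(k)}$ and at least $m$ equal to $\theta_{(k+1)}$. Then

$$
\bar{\mathbb E}_\theta[\tau]\ge\Lambda(\theta)\big[(1-\delta)\log(m/\delta)-\log2\big].
$$

(b) As $L\to\infty$, every $\theta\in\Theta_\Delta$ has a neighbor $\theta'\in\Theta_\Delta$, with the same top-$k$ set and differing in at most $2k/L$ coordinates, such that

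$$
\bar{\mathbb E}_{\theta'}[\tau]\ge(1-\delta-o(1))\,\Lambda(\theta)\,L .
$$

If $\log k=o(L)$, one can take $\theta'=\theta$.

The strategy in this theorem may depend on both $f$ and $\theta$.

## 4 Structure of the Allocation Problem

### 4.1 Relation to the Oracle Problem

The oracle rate of the $f$-model is

$$
\Gamma^*(\theta)=\max_w\inf_{\theta'}\sum_{a<b}w_{ab}\,\mathrm{kl}\big(f(\theta_a-\theta_b),f(\theta'_a-\theta'_b)\big).
$$

Here $w$ ranges over distributions on pairs, and $\theta'\in[-R,R]^n$ satisfies $\theta'_v\ge\theta'_u$ for some $u\in S^*$, $v\notin S^*$. By Garivier and Kaufmann (2016), $\delta$-correct strategies satisfy

$$
\liminf_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{\log(1/\delta)}\ge\frac1{\Gamma^*(\theta)} .\tag{2}
$$

Program (1) retains only the alternatives that move a single item.

**Lemma 4.1.** (a) In every latent-utility model, $\Lambda(\theta)\le1/\Gamma^*(\theta)$.

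(b) If $P$ is $c$-regular, every $a$ has an opponent $b$ with $K_{ab}\ge2c^2$. Moreover, $n/(2\log(1/c))\le\Lambda\le n/(2c^2)$.

### 4.2 Optimality of Swiss Pairings

Let $h(x)=\log\cosh(x/2)=\mathrm{kl}(1/2,\sigma(x))$ and $\psi(x)=2h(x)-xh'(x)$. The function $\psi$ vanishes at 0 and is strictly increasing on $[0,\infty)$.

**Theorem 4.2.** In the Bradley–Terry model, for every $\theta\in\Theta$, the diagonal design $w_{aa}=1/h(\Delta_a)$ is optimal in (1). Hence

$$
\Lambda(\theta)=\sum_{a=1}^n\frac1{2\log\cosh(\Delta_a/2)} .
$$

An item on its own would learn more from an opponent somewhat closer to the boundary. The proof shows that this opponent always loses more than the item gains. The loss is strict, so the pairing rule is forced.

**Corollary 4.3.** In the Bradley–Terry model, let $\theta\in\Theta_\Delta$ be as in Theorem 3.3(a), with $L\to\infty$ and $\log(k/m)=o(L)$. Suppose a $\delta$-correct strategy has $\bar{\mathbb E}_\theta[\tau]\le(1-\delta+o(1))\Lambda L$. Then, for each fixed $\varepsilon>0$, its expected number of comparisons between items whose utilities differ by more than $\varepsilon$ is $o(nL)$.

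For $k=1$, the corollary applies to every $\theta\in\Theta_\Delta$.

## 5 Algorithm

The algorithm makes repeated independent attempts. Each attempt has three steps.

1. Sort the items into groups of nearly equal score (Section 5.1).
2. Search for a candidate set by playing short tournaments between groups (Section 5.4). This costs about $\Lambda\log k$.
3. Verify the candidate with one more tournament (Section 5.5). This costs about $\Lambda\log(1/\delta)$.

The parameters are

$$
M=2+\lceil\log(1+1/\rho)\rceil,\quad \eta=1/M,\quad \xi=\sqrt\eta,\quad \ell=M^2,\quad \kappa=3e^{-\ell}.
$$

A *probe* of $a$ against a set $G$ compares $a$ with a uniformly random member of $G$. If that member is $a$, a fair coin is used. Every probe is charged as one comparison. A probe against $[n]$ has mean $s_a$. Every subroutine uses fresh observations.

### 5.1 Screening and Groups

The routine $\mathrm{Screen}(U,I)$ looks for the items of $U$ with scores in an interval $I$. Set $U_0=U$. In stage $j\ge1$, probe each item of $U_{j-1}$ against $[n]$ a total of $jM^3$ times. Let $U_j$ contain the items whose empirical mean is within $\eta/2$ of $I$. Return $U_j$ at the first stage with $|U_j|\ge|U_{j-1}|/2$.

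To form groups, start with $U=[n]$. For $z=\eta,2\eta,\dots,1$, set $G_z=\mathrm{Screen}(U,[z-\eta,z])$ and remove $G_z$ from $U$. The set of *ratings* is $\mathcal Z=\{z:G_z\ne\emptyset\}$. Some items may remain without a group.

Write $p_a(y)$ for the mean of a probe of $a$ against $G_y$. For $z,y\in\mathcal Z$, let $\hat p_{zy}$ be the empirical mean of $M^3$ probes against $G_y$, each made by an independent uniform member of $G_z$.

### 5.2 Confirmation Tests

A *confirmation test* with level $\lambda\ge1$ and margin $\gamma\in(0,1]$ examines a claim that the mean of some probe is above, or below, a threshold. Stage $j=0,1,\dots$ takes $\lceil2^j\lambda/\gamma^2\rceil$ probes. The test stops and accepts if their mean is at least $\gamma$ beyond the threshold on the claimed side. Otherwise it continues.

### 5.3 Tournaments

A *bracket* is a pair of ratings $\alpha<\beta$, intended to enclose the top-$k$ gap. An item is *low* if $s_a<\alpha+4\eta$, *high* if $s_a>\beta-4\eta$, and *middle* otherwise. A group $G_z$ is low if $z\le\alpha+6\eta$ and high if $z\ge\beta-6\eta$. Put

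$$
\mu=\frac{\alpha+\beta}2,\quad \gamma_0=\frac{\beta-\alpha}5,\quad t_y^+=\hat p_{\beta y}-\xi,\quad t_y^-=\hat p_{\alpha y}+\xi ,
$$

$$
(q_{zy},t_{zy})=\begin{cases}(\min\{\hat p_{zy},t^+_y\},\ t_y^+)&\text{if }G_z\text{ is low},\\ (\max\{\hat p_{zy},t^-_y\},\ t_y^-)&\text{if }G_z\text{ is high}.\end{cases}
$$

Choose a symmetric nonnegative matrix $(W_{zy})_{z,y\in\mathcal Z}$ that minimizes $\frac12\sum_{z,y}W_{zy}$ subject to

$$
\sum_yW_{zy}\,\mathrm{kl}(q_{zy},t_{zy})\ge|G_z|\quad\text{for every low or high group }G_z .\tag{3}
$$

In a *tournament of length $\lambda$*, each unordered pair $\{a,b\}$ with $a\in G_z$ and $b\in G_y$ plays an independent Poisson number of games with mean $(1+\xi)\lambda W_{zy}/(|G_z||G_y|)$. This includes $a=b$, whose games are simulated with a coin at no cost.

An item $a$ in a low or high group $G_z$ accumulates a statistic $Z_a$. A win against a member of $G_y$ adds $\log(q_{zy}/t_{zy})$, and a loss adds $\log((1-q_{zy})/(1-t_{zy}))$. Each game counts for both players. If $Z_a\ge\lambda$, the item is *marked* low or high, according to its group.

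### 5.4 Search

The search maintains a bracket, a candidate $S$, and a bound $D$ on the number of misclassified items. A *pass* with exempt set $J$ has three steps.

1. Play a tournament of length $\ell$.
2. For each $a\in S\setminus J$ not marked high, test the claim $s_a>\mu$. For each $a\notin S\cup J$ not marked low, test $s_a<\mu$. Use level $\ell$ and margin $\gamma_0$, and end the test after the first stage with $2^j\ell\ge\ell+\log(1+n/D)$.
3. Switch the membership in $S$ of every item whose test ended without accepting.

The search starts from $\alpha=\min\mathcal Z$, $\beta=\max\mathcal Z$, $S=\emptyset$ and $D=k$. It repeats the following *round*.

1. Set $J=\mathrm{Screen}([n],[\alpha+4\eta,\beta-4\eta])$.
2. While $D>\eta^4(|J|+1)$, make a pass and replace $D$ by $\kappa D$.
3. If $J=\emptyset$, return $S$ and the bracket.
4. If this round made a pass, reset $D=3(|J|+1)$.
5. If $k-|S\setminus J|\ge|J|/2$, lower $\beta$ to the next rating. Otherwise raise $\alpha$ to the next rating.

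Each round removes just enough errors to decide which end of the bracket can move. Errors removed under a wide bracket need not be removed again under a narrower one, so the costs telescope.

### 5.5 Stopping Rule

Attempt $r$ verifies its candidate at level $\lambda_r=\log(1/\delta)+rM^2$, using the final bracket.

1. For every $u\in S$, test $s_u>\mu$ with margin $\gamma_0$. Also test $p_u(y)>t_y^+$ with margin $\eta$ for each $y\in\mathcal Z$.
2. Play a tournament of length $\lambda_r$.
3. For every $v\notin S$ not marked low, test $s_v<\mu$ with margin $\gamma_0$.

The attempt succeeds if all tests accept. It is aborted before it would exceed $rMnL$ comparisons. It is also aborted if $|\mathcal Z|<2$, some $\hat p_{zy}\notin[2\xi,1-2\xi]$, a bracket has $\beta-\alpha\le12\eta$, (3) is infeasible, or the search returns $|S|\ne k$.

A *backup rule* with risk $\delta'$ ensures termination on irregular matrices. Each of its steps probes every item once against $[n]$. After step $r$, it returns the empirical top $k$ if the $k$-th and $(k+1)$-th largest means differ by more than $2\sqrt{\log(4nr^2/\delta')/(2r)}$.

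> **Algorithm 1.**
> With probability $(1-\eta)\delta$, return an arbitrary $k$-set. Otherwise, for $r=1,2,\dots$:
> 1. Run attempt $r$ (grouping, search and verification). If it succeeds, return its candidate.
> 2. Take one step of the backup rule with risk $\eta\delta/2$. If the rule stops, return its answer.

The initial randomization serves only to match the factor $1-\delta$ in Theorem 3.3.

## 6 Theoretical Guarantees

In statements about $c$-regular matrices, $\rho$ is sufficiently small in terms of $c$. Constants in $O(\cdot)$ depend only on $c$, and $o(1)$ is uniform as $\rho\to0$.

Call an item *well placed* if it belongs to a group whose rating is within $2\eta$ of its score. Fix one representative item for each interval $[z-\eta,z]$ that contains a score. Let $\mathcal G$ be the event that:

- at least a fraction $1-\eta$ of all items, and of each group, is well placed;
- $u^*$, $v^*$ and all representatives are well placed;
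- every $\hat p_{zy}$ is within $\eta$ of its mean given the groups.

On $\mathcal G$, a bracket is *valid* if $\alpha$ is at most the rating of $v^*$ and $\beta$ is at least the rating of $u^*$. The main technical step shows that tournaments collect information at the rate given by (1).

**Proposition 6.1.** Condition on the groups and estimates, and play a tournament of length $\lambda\ge M^2$.

(a) For any $P$, an item with $p_a(y)\ge t_y^+$ for all $y$ is marked low with probability at most $e^{-\lambda}$. An item with $p_a(y)\le t_y^-$ for all $y$ is marked high with probability at most $e^{-\lambda}$.

(b) Suppose $P$ is $c$-regular, $\mathcal G$ holds, and the bracket is valid. Then (3) is feasible, and the expected number of comparisons is at most $(1+o(1))\Lambda\lambda$. The expected number of low or high items that lack the corresponding mark is $O(\eta^{1/4}n)$.

**Proposition 6.2.** Let $P$ be $c$-regular, and let $T$ count the comparisons of grouping and search when no budget is imposed. There is an event $\mathcal E\subseteq\mathcal G$ of probability $1-O(\eta^2)$ on which the search returns $S^*$ and a valid bracket with no middle items. Moreover,

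$$
\mathbb E[T\mathbf 1_{\mathcal E}]\le(1+o(1))\Lambda\log k+O(nM^5).
$$

Correctness does not depend on the quality of the groups or of the search.

**Proposition 6.3.** Algorithm 1 is $\delta$-correct on $\mathcal S$ for all $n,k,\delta$.

**Theorem 6.4 (Optimality without a link).** For every $c,\varepsilon>0$ there is $\rho_0>0$ such that, whenever $\rho\le\rho_0$ and $P$ is $c$-regular, Algorithm 1 satisfies

$$
\mathbb E_P[\tau]\le(1-\delta+\varepsilon)\,\Lambda\log(k/\delta).
$$

This matches Theorem 3.3(b) for every link at once. It also determines the minimax cost.

**Corollary 6.5.** In the Bradley–Terry model with $0<\Delta\le2R$, as $\rho\to0$,

$$
\inf\ \sup_{\theta\in\Theta_\Delta}\mathbb E_\theta[\tau]=(1-\delta+o(1))\,\frac{n\log(k/\delta)}{2\log\cosh(\Delta/2)} .
$$

This holds whether the infimum is over strategies that are $\delta$-correct on the Bradley–Terry model or on all of $\mathcal S$.

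In the limit $\delta\to0$, a variant of the verification step handles arbitrary gaps. We make no claim about its running time.

**Theorem 6.6 (Arbitrary gaps).** There is one family of strategies, $\delta$-correct on $\mathcal S$, with the following property. For every link $f$, every $R$ and every $\varepsilon\in(0,1]$, there is $C=C(f,R,\varepsilon)$ such that for all $n,k$ and $\theta\in\Theta$,

$$
\Lambda(\theta)\le\frac1{\Gamma^*(\theta)}\le\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{\log(1/\delta)}\le(1+\varepsilon)\Lambda(\theta)+C\sum_{u\in S^*}\Delta_u^{-2}.
$$

Since $K_{ab}$ is at most a constant times $\Delta_a^2$, $\Lambda$ is at least a constant times $\sum_a\Delta_a^{-2}$. The first three quantities are therefore asymptotically equal whenever $\sum_{u\in S^*}\Delta_u^{-2}=o(\sum_a\Delta_a^{-2})$.

**Remark 6.7.** The second term of $\rho$ cannot be removed. Take the Bradley–Terry model with $k=n/2$ and two utility levels at distance $\Delta$. Move a random top item and a random bottom item to the midpoint. A given pair contains exactly one of them with probability at most $4/n$, and then has divergence at most $\Delta^2/32$. It contains both with probability at most $4/n^2$, and then has divergence at most $\Delta^2/8$. Hence $1/\Gamma^*\ge(1-o(1))8n/\Delta^2$, which is about $2\Lambda$ for small $\Delta$.

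## 7 Illustration: Equally Spaced Utilities

Goldberger and Rudi (2026) use the benchmark $\theta_i=g(n+1-2i)/2$, whose range grows with $n$. On this instance the link is very valuable.

**Theorem 7.1.** Consider this Bradley–Terry instance with $g>0$, $n\ge4$, $k\le n/2$ and $R\ge gn/2$.

(a) Even if the alternatives range over all of $\mathbb R^n$,

$$
\frac1{\Gamma^*(\theta)}\le\frac{2(1+\log n)}{\mathrm{kl}(\sigma(g),1/2)} .
$$

(b) Every strategy that is $\delta$-correct on the $f$-model for all links $f$ satisfies

$$
\mathbb E_\theta[\tau]\ge\frac{n}{4(1+\log n)}\,\mathrm{kl}(1-\delta,\delta).
$$

The algorithm of Goldberger and Rudi attains equality in (2) on its parameter space, so it achieves the rate in (a). Thus, for fixed $g$ and $\delta\to0$, not knowing the link costs a factor $\Omega(n/\log^2n)$. With a known link, utility differences add along a chain, and an item far down the chain needs very little evidence of its own. A small unknown rate of random answers destroys this advantage.

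## 8 Conclusions

In a large field with bounded utilities and a fixed gap, stochastic transitivity is as useful to first order as a fully specified latent-utility model. The common constant is the value of a covering program, and for Bradley–Terry its solution pairs items of equal strength. When the range of utilities grows, the two assumptions can differ in cost by a nearly linear factor.

The results are asymptotic, and our parameters were chosen for the proofs rather than for moderate $n$. We have not determined the constant when $k$ is proportional to $n$ and $\delta$ is polynomially small or smaller, or for rapidly vanishing gaps at fixed $\delta$.

## A Proof of Theorem 3.3

We use Lemma 1 of Kaufmann et al. (2016). Let $N_{ab}$ be the expected number of comparisons of $a$ with $b$ under $P$, up to an almost surely finite stopping time. If the event $E$ is determined by that time, then for any other matrix $P'$,

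$$
\sum_{a<b}N_{ab}\,\mathrm{kl}(p_{ab},p'_{ab})\ge\mathrm{kl}\big(\mathbb P_P(E),\mathbb P_{P'}(E)\big).\tag{4}
$$

*(a)* Precede the strategy by a uniformly random relabeling. It remains $\delta$-correct, becomes symmetric in the labels, and has expected cost $\bar{\mathbb E}_\theta[\tau]$, which we may assume is finite.

Fix $a\notin S^*$, and obtain $\tilde\theta$ by raising $\theta_a$ to $\theta_{(k)}$. The set $V$ of items at this level has at least $m+1$ members. For $j\in V$ and a horizon $t$, let

$$
E_j=\{\tau\le t,\ \hat S=(S^*\cup\{a\})\setminus\{j\}\}.
$$

These disjoint events are equally likely under $\tilde\theta$. Lowering $\tilde\theta_a$ slightly gives an instance in $\Theta$ with top-$k$ set $S^*$, under which $\bigcup_{j\ne a}E_j$ has probability at most $\delta$. Probabilities at a finite horizon are continuous in the utilities, so the same bound holds under $\tilde\theta$. Therefore $\mathbb P_{\tilde\theta}(E_a)\le\delta/m$.

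Apply (4) at time $\min\{\tau,t\}$, use $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, and let $t\to\infty$. This gives

$$
\sum_bN_{ab}K_{ab}\ge(1-\delta)\log(m/\delta)-\log2 .\tag{5}
$$

For $a\in S^*$, lower $\theta_a$ to $\theta_{(k+1)}$ and use the answers $(S^*\setminus\{a\})\cup\{j\}$. The same argument gives (5). If the right side of (5) is positive, dividing $N$ by it gives a feasible point of (1). Since $\frac12\sum_{a,b}N_{ab}=\bar{\mathbb E}_\theta[\tau]$, the claim follows.

*(b)* If $\log k=o(L)$, apply (a) with $m=1$. In general, let $m=\lceil k/L\rceil$. Let $\pi:[n]\to[n]$ send $m-1$ items of $S^*\setminus\{u^*\}$ to $u^*$, send $m-1$ items outside $S^*\cup\{v^*\}$ to $v^*$, and fix all others. Set $\theta'_a=\theta_{\pi(a)}$. The coefficients of (1) for $\theta'$ are $K_{\pi(a)\pi(b)}$.

Take an optimal design $w'$ for $\theta'$, and let $w_{ab}$ be the sum of $w'_{a'b'}$ over $\pi(a')=a$, $\pi(b')=b$. This design has the same cost and satisfies the constraint for $\theta$ at every item fixed by $\pi$. By Lemma 4.1(b), each remaining item can be covered at cost $1/(2c^2)$. Hence

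$$
\Lambda(\theta')\ge\Lambda(\theta)-\frac{k}{c^2L}=(1-o(1))\Lambda(\theta).
$$

Now apply (a) to $\theta'$, using $\log(m/\delta)\ge L-\log L$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

*(a)* Moving $\theta_a$ to $\theta_{a^*}$ gives an alternative in the definition of $\Gamma^*$. An optimal oracle allocation divided by $\Gamma^*$ is therefore feasible in (1), with cost $1/\Gamma^*$.

*(b)* Since $|s_a-s_{a^*}|\ge c$, some $b$ has $|p_{ab}-p_{a^*b}|\ge c$. Pinsker's inequality gives $K_{ab}\ge2c^2$. Adding weight $1/(2c^2)$ to one such pair for each $a$ proves the upper bound. The lower bound follows from $K_{ab}\le\log(1/c)$. ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

We use the identity $\mathrm{kl}(\sigma(x),\sigma(y))=h(y)-h(x)-h'(x)(y-x)$. The function $h''(x)=1/(4\cosh^2(x/2))$ is strictly decreasing on $[0,\infty)$. In particular, $\psi(0)=\psi'(0)=0$ and $\psi''(x)=-xh'''(x)>0$ for $x>0$.

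Since $K_{aa}=h(\Delta_a)$, the diagonal design is feasible and has the stated cost. Let $\theta\in\Theta_\Delta$, and define $F_{ab}=K_{ab}/h(\Delta_a)+K_{ba}/h(\Delta_b)$. We claim that

$$
F_{ab}\le2-\frac{\psi(\min\{|\theta_a-\theta_b|,\Delta\})}{h(2R)} .\tag{6}
$$

*Same side.* By reflection, assume $a,b\notin S^*$. Let $x=\Delta_a\le y=\Delta_b$ and $d=y-x=\theta_a-\theta_b$. Then

$$
K_{ab}=h(y)-h(d)-xh'(d),\qquad K_{ba}=h(x)-h(d)+yh'(d),
$$

so $K_{ab}+K_{ba}=h(x)+h(y)-\psi(d)$. Taylor's formula also gives

$$
K_{ab}=\int_0^x(x-s)h''(d+s)\,ds\le\int_0^x(x-s)h''(s)\,ds=h(x).
$$

Since $K_{ab}-h(x)\le0$ and $h(x)\le h(y)$,

$$
F_{ab}-2=\frac{K_{ab}-h(x)}{h(x)}+\frac{K_{ba}-h(y)}{h(y)}\le-\frac{\psi(d)}{h(y)} .
$$

*Opposite sides.* Let $a\in S^*$, $b\notin S^*$, $x=\Delta_a$ and $z=\theta_{(k+1)}-\theta_b\ge0$. Then

$$
K_{ab}=\mathrm{kl}(\sigma(z+x),\sigma(z))=\int_0^xs\,h''(z+s)\,ds\le\int_0^xs\,h''(s)\,ds=h(x)-\psi(x).
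$$

By reflection, $K_{ba}\le h(\Delta_b)-\psi(\Delta_b)$. All $\Delta_a$ lie in $[\Delta,2R]$, so (6) holds in both cases.

For any feasible $w$, multiply the constraint of item $a$ by $1/(2h(\Delta_a))$ and sum over $a$. By symmetry of $w$,

$$
\sum_a\frac1{2h(\Delta_a)}\le\frac14\sum_{a,b}w_{ab}F_{ab}\le\frac12\sum_{a,b}w_{ab}.
$$

This proves the theorem. For the corollary, apply the same weights to (5) and use (6):

$$
(1-\delta-o(1))\Lambda L\le\bar{\mathbb E}_\theta[\tau]-\frac{\psi(\min\{\varepsilon,\Delta\})}{2h(2R)}\sum_{a<b:\,|\theta_a-\theta_b|>\varepsilon}N_{ab}.
$$

The last sum is therefore $o(\Lambda L)=o(nL)$. ∎

## C Proof of Proposition 6.1

**Outline.** We first analyze screening and confirmation, and show that the groups approximate $P$. We then transfer an optimal solution of (1) to the grouped program (3), and bound the mean and variance of $Z_a$.

### C.1 Auxiliary Lemmas

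Let $\phi=4e^{-M/2}$, and let $I^+$ be the closed $\eta$-neighborhood of $I$.

**Lemma C.1.** $\mathrm{Screen}(U,I)$ uses at most $4M^3|U|$ probes, and has the following properties.

(a) A given item of $U$ with score in $I$ is omitted with probability at most $\phi$. A given item with score outside $I^+$ is returned with probability at most $\phi$.

(b) With probability at least $1-3M\phi$, at most a fraction $\eta$ of the items of $U$ with scores in $I$ is omitted, and at most a fraction $\eta$ of the output has scores outside $I^+$.

*Proof.* If stage $j$ occurs, then $|U_{j-1}|\le2^{1-j}|U|$. The cost bound follows from $\sum_jj2^{1-j}=4$. By Hoeffding's inequality, an estimate in stage $j$ errs by more than $\eta/2$ with probability at most $\phi_j=2e^{-jM/2}$. Since $\sum_j\phi_j\le\phi$, part (a) follows.

By Markov's inequality, the first assertion of (b) fails with probability at most $M\phi$. Given $U_{j-1}$, more than $\eta|U_{j-1}|/2$ items with scores outside $I^+$ survive stage $j$ with probability at most $2M\phi_j$. At the last stage, $|U_{j-1}|/2\le|U_j|$. A union bound over stages proves the second assertion. ∎

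**Lemma C.2.** A confirmation test accepts a false claim with probability at most $e^{-\lambda}$. If the true mean is at least $2\gamma$ beyond the threshold on the claimed side, then stage $j$ fails to accept with probability at most $e^{-2^{j+1}\lambda}$, and the expected cost is $O(\lambda/\gamma^2)$.

*Proof.* In either case, a wrong result at stage $j$ requires a one-sided deviation of $\gamma$. Its probability is at most $e^{-2^{j+1}\lambda}$. For $\lambda\ge1$, these bounds sum to at most $e^{-\lambda}$. In the second case, stage $j\ge1$ is reached with probability at most $e^{-2^j\lambda}$, and $\sum_j2^je^{-2^j}<\infty$. ∎

**Lemma C.3.** Let $P$ be $c$-regular. Then $\mathbb P(\mathcal G^c)=O(M^2\phi)$. On $\mathcal G$, the following hold.

(a) Each item $a$ can be assigned a rating $z(a)$ within $3\eta$ of $s_a$, equal to the rating of its group if $a$ is well placed.

(b) For all items $a,b$ and ratings $z,y$, we have $p_{ab}=p_a(z(b))+O(\eta)$ and

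$$
-\frac{(z-s_a)_+}{c}-O(\eta)\le p_a(y)-\hat p_{zy}\le\frac{(s_a-z)_+}{c}+O(\eta).
$$

(c) A valid bracket has $\beta-\alpha\ge c-4\eta$. Every high item lies in $S^*$, and satisfies $s_a\ge\mu+2\gamma_0$ and $p_a(y)\ge t_y^++2\eta$ for all $y$. Every low item lies outside $S^*$, and satisfies $s_a\le\mu-2\gamma_0$ and $p_a(y)\le t_y^--2\eta$ for all $y$.

*Proof.* An item is well placed unless it is taken by a screen whose $I^+$ excludes its score, or is omitted by the screen for its own interval. By Lemma C.1(a), this has probability at most $M\phi$. Markov's inequality controls the overall fraction, and a union bound handles the at most $M+2$ specified items. Lemma C.1(b) controls each group, and Hoeffding's inequality controls the estimates. The failure probabilities sum to $O(M^2\phi)$.

For (a), give an item that is not well placed the rating of a representative from its interval.

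For (b), SST and regularity give $p_{ab}-p_{a'b}\le(s_a-s_{a'})_+/c$. Average this inequality, and the one with $a,a'$ exchanged, over $a'\in G_z$ and $b\in G_y$. All but a fraction $\eta$ of these $a'$ have $|s_{a'}-z|\le2\eta$, which gives the display. The first assertion follows in the same way from $|p_{ab}-p_{ab'}|\le|s_b-s_{b'}|/c$.

For (c), validity gives

$$
\alpha\le s_{(k+1)}+2\eta,\qquad \beta\ge s_{(k)}-2\eta .\tag{7}
$$

A high item has $s_a>s_{(k)}-6\eta>s_{(k+1)}$, so it lies in $S^*$. It also has $s_a-\mu>(\beta-\alpha)/2-4\eta\ge2\gamma_0$. Part (b) with $z=\beta$ gives $p_a(y)\ge t_y^++\xi-O(\eta)\ge t^+_y+2\eta$. Low items are symmetric. ∎

### C.2 Proof of the Proposition

*(a)* Let $a\in G_z$ and put $x_{zy}=W_{zy}/|G_z|$. The games of $a$ against $G_y$ form a Poisson number, with mean $(1+\xi)\lambda x_{zy}$, of independent Bernoulli$(p_a(y))$ outcomes. They are independent across $y$. Hence

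$$
\mathbb E\,e^{Z_a}=\exp\Big\{(1+\xi)\lambda\sum_yx_{zy}\frac{(p_a(y)-t_{zy})(q_{zy}-t_{zy})}{t_{zy}(1-t_{zy})}\Big\}.\tag{8}
$$

Only members of low groups can be marked low, and for them $q_{zy}\le t_{zy}=t_y^+$. If $p_a(y)\ge t_y^+$ for all $y$, then (8) is at most 1, and Markov's inequality gives the bound. High marks are symmetric.

*(b)* On $\mathcal G$, all estimates and thresholds lie in $[c/2,1-c/2]$. Write $\hat K_{zy}=\mathrm{kl}(q_{zy},t_{zy})$. We first show that

$$
\hat K_{z(a)z(b)}\ge K_{ab}-O(\xi)\quad\text{whenever }G_{z(a)}\text{ is low or high}.\tag{9}
$$

Suppose the group is low. By (7), $s_a\le s_{(k+1)}+11\eta<s_{(k)}$, so $a^*=u^*$. Lemma C.3(b) and (7) give

$$
\hat p_{z(a)z(b)}=p_{ab}+O(\eta),\qquad t^+_{z(b)}\ge p_{u^*b}-O(\xi).
$$

The function $(x,y)\mapsto\mathrm{kl}(\min\{x,y\},y)$ is nondecreasing in $y$ and Lipschitz on $[c/2,1-c/2]^2$. This proves (9). High groups are symmetric.

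Let $w$ solve (1), and let $W^0_{zy}$ be the sum of $w_{ab}$ over $z(a)=z$, $z(b)=y$. This matrix is symmetric and has cost $\Lambda$. At least $(1-\eta)|G_z|$ items have $z(a)=z$. By (9), every low or high group satisfies

$$
\sum_yW^0_{zy}\hat K_{zy}\ge(1-\eta)|G_z|-O(\xi)\sum_yW^0_{zy}.
$$

The total shortfall in (3) is therefore $O(\eta n+\xi\Lambda)=O(\xi n)$. By (9) and Lemma 4.1(b), each such group has some $y$ with $\hat K_{zy}\ge c^2$. Adding weight to these pairs repairs the shortfall at cost $O(\xi n)$. Thus (3) is feasible with value at most $(1+O(\xi))\Lambda$. The expected number of comparisons is at most $(1+\xi)\lambda$ times this value.

It remains to count missing marks. Put $d_z=\sum_yx_{zy}$. Since $\sum_z|G_z|d_z=O(n)$, only $O(\eta^{1/4}n)$ items belong to groups with $d_z>\eta^{-1/4}$. At most $\eta n$ items are not well placed.

Any other low or high item $a$ belongs to a group $G_z$ of the same kind, and $p_a(y)=\hat p_{zy}+O(\eta)$. The increments of $Z_a$ are bounded. An increment against $G_y$ has mean $\hat K_{zy}+O(\eta)$, because either $q_{zy}=\hat p_{zy}$ or both the increment and $\hat K_{zy}$ vanish. By (3),

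$$
\mathbb EZ_a\ge(1+\xi)(1-O(\eta^{3/4}))\lambda\ge(1+\xi/2)\lambda,\qquad \operatorname{Var}Z_a=O(\eta^{-1/4}\lambda).
$$

Chebyshev's inequality gives $\mathbb P(Z_a<\lambda)=O(\eta^{-5/4}/\lambda)=O(\eta^{3/4})$. ∎

## D Proof of Proposition 6.2

**Outline.** On $\mathcal G$, we maintain the invariant that each round starts with a valid bracket and $|S\triangle S^*|\le D$. It holds initially. We show that a pass contracts the errors, that a round preserves the invariant, and that the total number of passes is about $(\log k)/\ell$. By Appendix C, no abort condition is met while the invariant holds.

**One pass.** Consider a round that starts with the invariant. Condition on its screen, and suppose the conclusions of Lemma C.1(b) hold. Then at most $\eta|J|/(1-\eta)\le2\eta|J|$ middle items lie outside $J$. The values of $D$ during the round are now deterministic.

Let $X$ count the misclassified low or high items outside $J$. We claim that $\mathbb EX\le D$ before and after every pass, with the current value of $D$. This is true at the start of the round.

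A misclassified item remains so only if it receives the wrong mark or a false claim is accepted. By Lemma C.3(c), Proposition 6.1(a) and Lemma C.2, this has probability at most $2e^{-\ell}$. A correctly classified low or high item is switched only if the last stage of its test fails, which has probability at most $e^{-\ell}D/n$. After the pass, therefore, $\mathbb EX\le3e^{-\ell}D=\kappa D$.

We next bound the cost of the pass. The tournament costs at most $(1+o(1))\Lambda\ell$. Tests of correctly classified low or high items cost $O(\eta^{1/4}n\ell)$ in expectation, by Proposition 6.1(b) and Lemma C.2. By truncation, all other tests have expected total cost

$$
O\big((D+\eta|J|)(\ell+\log(1+n/D))\big).
$$

We have $D\log(1+n/D)\le n$. Since $D>\eta^4(|J|+1)$, we also have $|J|\log(1+n/D)\le n+4n\log M$. As $\Lambda$ is of order $n$ and $\ell\to\infty$, the expected cost of the pass is at most

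$$
(1+o(1))\Lambda\ell+O(D\ell).\tag{10}
$$

**One round.** After step 2, Markov's inequality gives $X<\eta(|J|+1)$ with probability at least $1-\eta^3$. Suppose this holds.

If $J=\emptyset$, there are no middle items and $X=0$, so $S=S^*$.

If $J\ne\emptyset$, at most $4\eta|J|$ items outside $J$ are misclassified. Thus $|S\triangle S^*|\le3(|J|+1)$, which justifies the reset. If no pass was made, $S$ and $D$ are unchanged. In either case,

$$
\big|\,k-|S\setminus J|-|S^*\cap J|\,\big|\le4\eta|J| .
$$

If step 5 lowers $\beta$, it follows that $|S^*\cap J|\ge(1/2-4\eta)|J|>\eta|J|$. By Lemma C.1(b), some item of $S^*$ then has score at most $\beta-3\eta$. The rating of $u^*$ is consequently at most $\beta-\eta$, so the new bracket is valid. If step 5 raises $\alpha$, the same argument applies to $J\setminus S^*$ and $v^*$.

Every round except the last removes a rating from the bracket, so there are at most $M$ rounds. Let $\mathcal E$ be the event that $\mathcal G$ holds and that the screening and Markov bounds hold in every round. Then $\mathbb P(\mathcal E^c)=O(M^2\phi+M\eta^3)=O(\eta^2)$.

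**Total cost.** The value of $D$ starts at $k$, and each pass multiplies it by $\kappa$. After any pass, $D>\kappa\eta^4(|J|+1)$. Hence $D\ge\kappa^2$ always, and a reset multiplies $D$ by at most $3M^4/\kappa\le\kappa^{-2}$. The number $N$ of passes therefore satisfies $k\kappa^{N-2M}\ge\kappa^2$, that is,

$$
N\le\frac{\log k}{\ell-\log3}+2M+2 .
$$

Within a round, the values of $D$ decrease geometrically from at most $3(n+1)$, so they sum to $O(n)$. Summing (10) over the rounds whose passes begin before any failure gives at most $(1+o(1))\Lambda\log k+O(nM^3)$. The screens and the estimates $\hat p_{zy}$ cost $O(nM^5)$. ∎

## E Proofs of Proposition 6.3, Theorem 6.4 and Corollary 6.5

### E.1 Correctness

Let $P\in\mathcal S$, and condition on everything before verification in attempt $r$. If $S\ne S^*$, fix $u\in S\setminus S^*$ and $v\in S^*\setminus S$. By SST, the row of $v$ dominates the row of $u$.

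If one of the claims about $u$ is false, the attempt succeeds with probability at most $e^{-\lambda_r}$. Otherwise $s_v>\mu$ and $p_v(y)>t_y^+$ for all $y$. Success then requires that $v$ be marked low or that the false claim $s_v<\mu$ be accepted. By Proposition 6.1(a) and Lemma C.2, this has probability at most $2e^{-\lambda_r}$.

The attempts thus contribute error at most $2\delta\sum_re^{-rM^2}\le\eta\delta/2$. By Hoeffding's inequality, the backup rule with risk $\delta'$ errs with probability at most $\sum_r\delta'/(2r^2)\le\delta'$. Including the initial randomization, the total error is at most $\delta$.

Each attempt is finite. By the strong law of large numbers, the backup rule eventually stops. ∎

### E.2 Expected Cost

By the choice of $M$, we have $M^j\rho\to0$ for every fixed $j$. Hence $M^j=o(L)$ and $kM^j\log(1/\delta)=o(nL)$.

Let $T_r$ be the cost of attempt $r$ without its budget. On $\mathcal E$, the high items are exactly $S^*$ and all other items are low. By Lemma C.3(c), every claim tested during verification holds with twice its margin, so all tests accept almost surely. By Proposition 6.1(b) and Lemma C.2, verification has conditional expected cost at most

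$$
(1+o(1))\Lambda\lambda_r+O(\eta^{1/4}n\lambda_r)+O(kM^3\lambda_r).
$$

Since $\lambda_r\le r(\log(1/\delta)+M^2)$, Proposition 6.2 gives

$$
\mathbb E[T_r\mathbf 1_{\mathcal E}]\le(1+o(1))\,r\Lambda L
$$

uniformly in $r$. With the budget imposed, $\mathcal E^c$ contributes at most $O(\eta^2)rMnL=o(r\Lambda L)$ to the expected cost. By Markov's inequality, the probability that the attempt fails is at most

$$
\mathbb P(\mathcal E^c)+\frac{\mathbb E[T_r\mathbf 1_{\mathcal E}]}{rMnL}\le C\eta
$$

for a constant $C=C(c)$. The attempts are independent, and a backup step costs $n$. Therefore

$$
\mathbb E[\tau]\le(1-\delta+\eta\delta)(1+o(1))\Lambda L\sum_{r\ge1}r(C\eta)^{r-1}=(1-\delta+o(1))\Lambda L .
$$

This proves Theorem 6.4.

For Corollary 6.5, the upper bound follows from Theorem 4.2 and $\Delta_a\ge\Delta$. The lower bound is Theorem 3.3(a) with $m=k$, applied to two utility levels at distance $\Delta$. ∎

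## F Proof of Theorem 6.6

**Outline.** Items with different gaps need different numbers of games. We accommodate this by weighting the opponents within each group, which keeps the number of thresholds independent of $n$ and of the gaps.

**Plans.** A *plan* consists of:

- a $k$-set $S$ and a partition of $[n]$ into groups;
- positive rates $x_{aH}$, for each item $a$ and group $H$, such that $W_{GH}=\sum_{a\in G}x_{aH}$ is symmetric;
- thresholds $t_{GH}\in(0,1)$, and numbers $q_{vH}\in(0,t_{GH}]$ for $v\in G\setminus S$;
- margins $\gamma_u>0$ for $u\in S$.

Let $\nu_{GH}$ be the distribution on $H$ with masses $x_{bG}/W_{GH}$. Write $p_a(\nu)=\sum_b\nu(b)p_{ab}$.

To run a plan at level $\lambda$, let each pair $a\in G$, $b\in H$ play a Poisson number of games with mean $\lambda x_{aH}x_{bG}/W_{GH}$, using a coin when $a=b$. Thus $a$ meets opponents drawn from $\nu_{GH}$ at rate $\lambda x_{aH}$. Form $Z_v$ as in Section 5.3, using $(q_{vH},t_{GH})$. In addition, let each $u\in S$ play $\lceil\lambda/\gamma_u^2\rceil$ independent opponents from each $\nu_{GH}$. Accept if $Z_v\ge\lambda$ for all $v\notin S$, and each win frequency of $u$ against $\nu_{GH}$ is at least $t_{GH}+\gamma_u$. The expected cost of a plan does not depend on $P$.

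Suppose $P\in\mathcal S$ and $S\ne S^*$, and take $u,v$ as in Appendix E.1. If some $p_u(\nu_{GH})<t_{GH}$, Hoeffding's inequality bounds the acceptance probability by $e^{-2\lambda}$. Otherwise all $p_v(\nu_{GH})\ge t_{GH}$, and the calculation (8) bounds it by $e^{-\lambda}$.

**A cheap plan exists.** Fix $\theta\in\Theta$, let $g=\theta_{(k)}-\theta_{(k+1)}$, and let $0<\zeta\le\min_{[-2R,2R]}f'$. Group the items by utility into at most $\lceil2R/\zeta\rceil$ intervals of length at most $\zeta$. Take a strictly positive feasible $w$ in (1) with cost at most $(1+\varepsilon/3)\Lambda$. Set $S=S^*$ and

$$
x_{aH}=(1+\varepsilon/3)\sum_{b\in H}w_{ab},\quad t_{GH}=p_{u^*}(\nu_{GH})-\zeta g,\quad q_{vH}=p_v(\nu_{GH}),\quad \gamma_u=\zeta\Delta_u/2 .
$$

For $u\in S^*$, we have $p_u(\nu_{GH})-t_{GH}\ge\zeta(\theta_u-\theta_{(k)})+\zeta g=2\gamma_u$.

The quotient $(f(x)-f(y))/(x-y)$ extends to a positive continuous function on $[-2R,2R]^2$. Since $g\le\Delta_v$, it follows that for $v\in G\setminus S^*$ and $b\in H$,

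$$
\frac{t_{GH}-q_{vH}}{p_{u^*b}-p_{vb}}\longrightarrow1\quad\text{as }\zeta\to0,
$$

uniformly in $n,k,\theta,v,b$. Similarly, $\mathrm{kl}(x,y)/(x-y)^2$ extends to a positive continuous function on $(0,1)^2$. We can therefore choose $\zeta=\zeta(f,R,\varepsilon)$ so that $q_{vH}<t_{GH}$ and

$$
\mathrm{kl}(q_{vH},t_{GH})\ge K_{vb}/(1+\varepsilon/4).
$$

Then $\mathbb EZ_v/\lambda\ge(1+\varepsilon/3)/(1+\varepsilon/4)>1$.

All acceptance conditions thus hold strictly in expectation, and continue to do so on a neighborhood of $P$. By Chebyshev's inequality, this fixed plan accepts with probability $1-O(1/\lambda)$ throughout a small such neighborhood. Its expected cost is at most

$$
\lambda\Big[(1+\varepsilon)\Lambda+4\lceil2R/\zeta\rceil^2\zeta^{-2}\sum_{u\in S^*}\Delta_u^{-2}\Big]+O(1).\tag{11}
$$

Here and below, constants in $O(\cdot)$ may depend on the instance and on $\varepsilon$.

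**The strategy.** Put $\lambda=\log(2/\delta)$, and compare every pair $\lceil\sqrt\lambda\rceil$ times. Let $\mathcal B$ be the set of preference matrices within $\lambda^{-1/5}$ of the empirical matrix in every entry. Consider the plans of expected cost at most $\lambda^2$ that accept with probability at least $1-\lambda^{-1/2}$ under every matrix in $\mathcal B$. Run one whose cost is within 1 of the infimum, and return its set if it accepts. If there is no such plan, or it does not accept, run the backup rule with risk $\delta/2$ until it stops. This strategy is $\delta$-correct on $\mathcal S$.

By Hoeffding's inequality, $P\in\mathcal B$ except with probability $n^2e^{-2\lambda^{1/10}}$. When $P\in\mathcal B$ and $\lambda$ is large, the plan constructed above qualifies. The selected plan then costs at most (11) plus 1, and accepts with probability $1-o(1)$.

The backup rule has expected cost $O(\lambda)$. Indeed, after $O(\lambda)$ steps its threshold is below half the score gap, and the probability of continuing then decays exponentially. It is run with probability $o(1)$. The initial comparisons, the event $P\notin\mathcal B$ and the backup rule thus contribute $o(\lambda)$ in total.

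This proves the last inequality of the theorem. The first two are Lemma 4.1(a) and (2). ∎

## G Proof of Theorem 7.1

*(a)* Give the pair $(i,i+1)$ weight $w_i=1/(1+|i-k|)$. The total weight is at most $2(1+\log n)$. The function $d(x)=\mathrm{kl}(\sigma(g),\sigma(x))$ is nonnegative, convex, and decreasing on $(-\infty,g]$.

Let $\theta'_v\ge\theta'_u$ for some $u\le k<v$. The differences $x_i=\theta'_i-\theta'_{i+1}$, $u\le i<v$, have average $\bar x\le0$. For these indices, $w_i\ge1/(v-u)$. By Jensen's inequality,

$$
\sum_iw_i\,d(x_i)\ge\frac1{v-u}\sum_{i=u}^{v-1}d(x_i)\ge d(\bar x)\ge d(0)=\mathrm{kl}(\sigma(g),1/2).
$$

Normalizing the weights proves the claim.

*(b)* Assume $\mathbb E_\theta[\tau]<\infty$. Since $n-k\ge n/2$, some $v>k$ takes part in at most $4\mathbb E_\theta[\tau]/n$ comparisons in expectation. Raise its utility to $gn/2$, and replace the link by

$$
f(x)=\frac1n+\Big(1-\frac2n\Big)\sigma(x).
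$$

The new instance has a unique top-$k$ set, which contains $v$.

A comparison involving $v$ has divergence at most $\log n$. For any other pair, each outcome retains at least a fraction $1-2/n$ of its probability, so the divergence is at most $-\log(1-2/n)\le4/n$. Applying (4) to the event $\{\hat S=S^*\}$ gives

$$
\frac{4(1+\log n)}{n}\,\mathbb E_\theta[\tau]\ge\mathrm{kl}(1-\delta,\delta).\qquad∎
$$
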